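# Learning in POMDPs is Horizon-Free When Hindsight Has Bounded Delay, and Only Then

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hindsight observable Markov decision process (HOMDP), the latent states of a POMDP are shown to the learner after each training episode. Existing bounds do not distinguish this from showing them immediately. We ask how much the timing matters by revealing each latent state $D$ steps late, during training only. For fixed cardinalities and accuracy, the number of episodes needed to learn uniformly over all horizons is of order $\log D$, up to a factor of $\log\log D$. Our upper bound is polynomial in the cardinalities and has no dependence on the horizon. Our lower bound uses 29 latent states, known transitions and one unknown emission probability. In particular, learning is horizon-free with immediate access to the latent states, but not with access at the end of the episode.

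## 1 Introduction

Many partially observable problems supply more information in training than in deployment. Lee et al. (2023) modeled this by the HOMDP. The learner acts on observations and receives the latent trajectory once a training episode is over. They proved that this makes every finite POMDP learnable from polynomially many episodes. Their lower bound also holds with *foresight*, where each latent state is revealed as it is visited. They concluded that foresight is no easier than hindsight in the minimax sense.

Their motivating applications differ greatly in timing, however. A simulator reports the state at once, a lidar pipeline reports it a few control steps later, and a medical test may report it only at the end. We therefore ask: **what does it cost to receive the latent state $D$ steps late?**

The delay changes neither the policy to be learned nor the data that a finished episode provides. It only restricts how the learner can steer during an episode. This restriction can matter in long episodes, where a well-steered episode visits an important state millions of times and a badly steered one visits it once.

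**Our contributions.** Consider $X$ latent states, $Y$ observations, $A$ actions, horizon $H$ and returns in $[0,1]$. Let $d=XY+X^2A$.

1. We give an algorithm that finds an $\epsilon$-optimal observation-based policy in
$$\widetilde O\left(\frac d{\epsilon^2}+\frac{d^4+d^2X\log(D+2)}{\epsilon}\right)$$
episodes. The horizon does not appear, even in the hidden logarithms.
2. We show that constant-size instances need $\Omega\big(\frac{\log m}{\epsilon\log\log m}\big)$ episodes, where $m=\min\{D,\log H\}$. So the term $\log(D)/\epsilon$ is nearly optimal among horizon-free bounds.
3. It follows that the sample complexity stays bounded as $H\to\infty$ exactly when the delay stays bounded. Hindsight and foresight thus differ by an unbounded factor.

## 2 Related Work

Hindsight information was studied for latent MDPs by Kwon et al. (2021), and Zhou et al. (2023) reduced the horizon dependence there to logarithmic. Following Lee et al. (2023), other work has considered extra observations in hindsight (Guo et al., 2023), partial state information online (Shi et al., 2023), computation with privileged states (Cai et al., 2024) and general latent dynamics (Amortila et al., 2024). To our knowledge, none of these gives a horizon-independent guarantee for general POMDPs or separates hindsight from foresight statistically.

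For tabular MDPs, Jiang and Agarwal (2018) asked whether long horizons require more episodes. Li et al. (2021) removed the horizon entirely, Zhang et al. (2022) did so with polynomial complexity, and Zhou et al. (2026) obtained a nearly optimal leading term. We use two ideas from this line. From Zhang et al. (2022) we take the restriction of the model to outcomes known to multiplicative accuracy. The potential function in Appendix A is that of the total-deviation bound of Zhou et al. (2026), which scales with the number of states. Our new step is to control exponentially many information states with a potential that has only polynomially many terms in $D$.

MDPs with delayed states can be solved by augmenting the state (Katsikopoulos and Engelbrecht, 2003), and Chen et al. (2023) give regret bounds polynomial in $H$. There, delayed states remain available at deployment, so the delay changes the benchmark. Here the benchmark is fixed.

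Our lower bound enforces a protocol through a race between very unlikely events. This device comes from probabilistic automata and space-bounded interactive proofs (Freivalds, 1981; Condon and Lipton, 1989). We use it to ration a learner's samples.

## 3 HOMDPs with Delay

### 3.1 Preliminaries

A finite POMDP has latent states $\mathcal X$, observations $\mathcal Y$ and actions $\mathcal A$. An episode starts at $x_1\sim\rho$. At step $h\le H$, the environment emits $y_h\sim O_\star(\cdot|x_h)$, the learner picks $a_h$, and $x_{h+1}\sim T_\star(\cdot|x_h,a_h)$. As in Lee et al. (2023), $T_\star$ and $O_\star$ are unknown and do not depend on $h$, while $\rho$ and the reward $r\ge0$ are known.

A *history-dependent* policy chooses $a_h$ from $(y_{1:h},a_{1:h-1})$. Its value is
$$v(\pi)=\mathbb E_\pi\min\Big\{1,\sum_{h\le H} r(x_h,a_h)\Big\}.$$
The minimum is inactive under the usual assumption of total reward at most one. Per-step rewards in $[0,1]$ are covered by dividing by $H$. We write $\pi^\star$ for the best history-dependent policy.

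We treat emissions and transitions together. A *site* is a state $x$ or a pair $(x,a)$. Its *outcomes* are the tuples $(x,y)$ or $(x,a,x')$, respectively. There are $d$ outcomes in total, and $P(e)$ denotes the true probability of outcome $e$ at its site. An episode consists of $2H$ *draws* at sites.

### 3.2 Delayed hindsight observability

A *$D$-delayed* policy chooses $a_h$ from $(y_{1:h},a_{1:h-1},x_{1:h-D})$. During training the learner may run any such policy, and it sees all latent states when the episode ends. It must output a history-dependent policy $\hat\pi$. Foresight is the case $D=0$, and the original HOMDP is the case $D\ge H$.

For given $X,Y,A,\epsilon$, let $K^\star(D,H)$ be the least number of episodes with which some algorithm guarantees $v(\pi^\star)-v(\hat\pi)\le\epsilon$ with probability at least $2/3$ on every instance.

## 4 Learning with Delayed Hindsight

We assume $1\le D\le H$ in this section. A learner with $D=0$ can use $D=1$, and $D>H$ is the same as $D=H$.

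### 4.1 The algorithm

The algorithm explores by solving artificial tasks in which an episode can halt.

**Definition 4.1 (Stopped model).** A stopped model $Q$ gives each site a distribution over its outcomes and two extra symbols, *win* and *lose*. The episode halts at the first extra symbol, and $W_Q(\pi)$ is the probability that $\pi$ wins. Two stopped models are *$\gamma$-close* if $\exp(-\gamma)Q\le Q'\le\exp(\gamma)Q$ entrywise.

The main structural fact is that an optimal delayed policy tolerates model error, however long the episode. Let $M=\big(23DX(2D+1)^d\big)^X$.

**Proposition 4.2 (Stable planner).** Every stopped model $Q$ has an associated $D$-delayed policy $\pi_Q$, with $\mathrm{val}(Q):=W_Q(\pi_Q)$, such that:

1. $\mathrm{val}$ is continuous, and $\mathrm{val}(Q)\ge W_Q(\pi)$ whenever $\pi$ is history-dependent or equals some $\pi_{Q'}$.
2. If $Q$ and $Q'$ are $\gamma$-close, then $W_{Q'}(\pi_Q)\ge\mathrm{val}(Q)-216MD\gamma$.

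The proof is in Appendix A. For $\epsilon,\delta\in(0,1/2]$, set
$$\epsilon_1=\frac\epsilon{100},\quad\epsilon_2=\frac\epsilon{100d},\quad\epsilon_3=\frac{\epsilon^2}{100},\quad\eta=\frac{\epsilon^2}{1000d},\quad q=\log\frac1\eta,$$
$$J=\Big\lceil2\log_2\frac{216MD}\eta\Big\rceil,\quad J'=\Big\lceil\log_2\frac1\eta\Big\rceil,\quad\iota=3\log\frac{24d^2(J+1)}\delta,\quad n_0=\lceil4q^2\iota\rceil .$$

**Estimates.** The *$n$-estimate* of $P(e)$ from a given starting time is $n/t$, where $t$ counts the draws at the site of $e$ up to and including the $n$th occurrence of $e$.

An outcome is *known* once it has occurred $n_0$ times. Let $\mathcal K$ be the set of known outcomes, and call a site *empty* if it has none. For $e\in\mathcal K$, let $n(e)$ be the largest number $2^jn_0$, with $0\le j\le J$, that does not exceed its count. Call $e$ *saturated* if $j=J$. Put $\lambda_e=0$ if $e$ is saturated and $\lambda_e=2q^2\iota/n(e)\le1/2$ otherwise. The model $\hat P$ normalizes the $n(e)$-estimates, taken from the start of training, over the known outcomes of each site.

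**Tasks.** A task $\mathsf t$ specifies numbers $0\le w_e\le s_e\le1$ with $s_e\ge\lambda_e$. It turns a model $R$ on the known outcomes into a stopped model $R^{\mathsf t}$. After $e$ is drawn from $R$, the episode wins with probability $w_e$ and loses with probability $s_e-w_e$. A draw at an empty site always halts. We use three kinds of task, where the vectors $\mu$ and $\nu$ are set by the algorithm.

| Task | $w$ | $s$ | Empty site |
|---|---|---|---|
| I | $\lambda$ | $\lambda$ | wins |
| II$(f,p)$ | $p\mathbf 1_f$ | $\lambda+p\mathbf 1_f$ | loses |
| III | $\nu$ | $\lambda+\mu$ | loses |

The *value* of a task is $\mathrm{val}(\hat P^{\mathsf t})$. To *play* it is to run $\pi_{\hat P^{\mathsf t}}$ for a full episode in the real environment.

> **Algorithm 1: Exploration by stopped tasks**
>
> **Phase I (coarse model).** While task I has value at least $\epsilon_1$, play it and recompute $\mathcal K,\hat P,\lambda$.
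>
> **Phase II (large samples).** Freeze $\mathcal K,\hat P,\lambda$. For each $f\in\mathcal K$:
> - If task II$(f,1-\lambda_f)$ has value at most $\epsilon_2$, call $f$ *rare* and set $\mu_f=1-\lambda_f$.
> - Otherwise call $f$ *frequent*. By continuity, choose $\mu_f\in(0,1-\lambda_f)$ so that II$(f,\mu_f)$ has value $\epsilon_2$. Start a new counter for $f$, and play this task until the counter reaches $N_f=\lceil4dn_0/\mu_f\rceil$.
>
> If an episode of this phase brings an outcome outside $\mathcal K$ to $n_0$ occurrences, recompute $\mathcal K,\hat P,\lambda$ and return to Phase I.
>
> **Phase III (refinement).** For frequent $e$, let $N(e)$ be the largest $2^jN_e$, with $0\le j\le J'$, that does not exceed its counter. Put $\nu_e=\iota/N(e)$ if $j<J'$. Put $\nu_e=0$ if $j=J'$ or $e$ is rare. While task III has value at least $\epsilon_3$, play it and update $N(\cdot)$ and $\nu$.
>
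> **Output.** Form $\check P$ by normalizing the $N(e)$-estimates, taken from the start of each counter, over the frequent outcomes of each site. Sites without one get arbitrary laws. Return an optimal history-dependent policy for $\check P$.

### 4.2 Sample complexity bound

**Theorem 4.3.** With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal policy after
$$K=\widetilde O\left(\frac{d}{\epsilon^2}+\frac{d^4+d^2X\log(D+2)}\epsilon\right)$$
episodes. Here $\widetilde O$ hides a factor $\mathrm{polylog}(d/\epsilon)\cdot\log\big(\log(D+3)/\delta\big)$.

Appendix B has the full statement and proof. We note three points.

- In our normalization, the bound stated by Lee et al. (2023) is $\widetilde O((XYH^3+XAH^2)/\epsilon^2)$. Ours has $X^2A$ in place of $XA$, but no $H$. For ordinary hindsight, $D=H$, its leading term depends on the horizon only through $\log\log H$.
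- Exploration never uses the reward. The model $\check P$ approximates the law of the whole trajectory under every history-dependent policy.
- The guarantee is statistical. The planning steps are finite, but we do not claim they are efficient.

**Proof intuition.** Doubling the count of each outcome until no policy can visit it much more often could take $\log H$ doublings. Phase I stops after $O(\log(MD/\eta))$ of them. At that accuracy, Proposition 4.2 lets Phase II jump directly to counts of the right size.

The difficulty in the proposition is that a delayed learner has exponentially many information states. Their beliefs, however, fall into only $M$ cells of constant multiplicative width. Rounding beliefs to cells would add an error every $D$ steps, so we use the cells only in the analysis. Within a cell, the value varies by a fraction of the amount by which it will fluctuate when the hidden state is revealed. This suffices to bound the total fluctuation over an episode by $O(M)$.

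## 5 Limits of Learning with Delayed Hindsight

We now show that the doublings of Phase I are essentially unavoidable. The proof is in Appendix C.

**Theorem 5.1.** There are absolute constants $c,m_0>0$ with the following property. Let $0<\epsilon\le1/2$ and $m=\min\{D,\log H\}\ge m_0$. For any algorithm that uses at most
$$K=\frac{c\log m}{\epsilon\log\log m}$$
episodes with delay $D$, there is an instance with $X=29$, $Y=3$ and $A=6$ on which its output is $\epsilon$-optimal with probability at most $1/8$. The instances share a known transition function and differ in one emission parameter.

Larger cardinalities follow by padding. Together with Theorem 4.3, this gives the following.

**Corollary 5.2.** Fix $X\ge29$, $Y\ge3$, $A\ge6$ and $0<\epsilon\le1/2$. As $D\to\infty$,
$$\Omega\Big(\frac{\log D}{\log\log D}\Big)\le\sup_HK^\star(D,H)\le O(\log D\,\log\log D).$$
For any sequence of delays $D(H)$, the sequence $K^\star(D(H),H)$ is bounded if and only if $D(H)$ is bounded.

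**Hindsight is harder than foresight.** With foresight, $K^\star(0,H)=O(1)$. With hindsight, $K^\star(H,H)=\Omega(\log\log H/\log\log\log H)$. The lower bound of Lee et al. (2023) has $H\asymp\log X$ and does not detect this gap.

**Intuition for the construction.** The reward requires many tosses of a coin with unknown bias $\theta$. The learner earns a higher tossing rate by climbing through levels. At level $\ell$ it sees tosses shifted by about $\pm\beta^\ell$ and must guess the sign. This requires the $\ell$th digit of $\theta$. A failed attempt reveals that digit in hindsight, but almost nothing about the next one.

A system of constant size cannot store the level, so we must stop the learner from skipping ahead. We make each attempt real only with tiny probability. Otherwise it is an *audit*, which never tosses the coin and checks the learner's actions at random. Honest play is much more likely to meet a real attempt than to be destroyed by an audit, while for cheating the reverse holds. A learner with foresight sees which attempts are real and cheats only in those. A delayed learner finds out too late.

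## 6 Discussion

The cost of delayed latent states is logarithmic in the delay, uniformly over the horizon. Our two bounds differ by a factor of $(\log\log D)^2$.

A larger gap remains for end-of-episode hindsight. The hard instances use a horizon exponential in the delay, so $K^\star(H,H)$ is only known to be unbounded, with growth between $\log\log H/\log\log\log H$ and $\log H\log\log H$. We leave its exact order open, along with the optimal dependence on $X$, $Y$ and $A$ in the delay term.

## Appendix A: Alpha Vectors under Delay and Proof of Proposition 4.2

### A.1 Block policies

Split the episode into consecutive blocks $0,\dots,n$. Block $0$ has length in $[D,2D)$ and the others have length $D$. Let $x^{(i)}$ be the first latent state of block $i$, and let $\tau_i$ list that block's observations and actions.

A *plan* $\sigma$ picks each action of a block deterministically from the observations made so far in the block. A *block policy* picks the plan for block $i$ as a function of $(x^{(j)},\tau_j)_{j<i}$. Block policies are $D$-delayed, and every history-dependent policy is a mixture of them.

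Fix $Q$. Let $F_{x,\tau}(x')$ be the probability that a block started at $x$, given the actions of $\tau$, emits the observations of $\tau$, does not halt, and ends at $x'$. When this vector is nonzero, put $b_{x,\tau}=F_{x,\tau}/\|F_{x,\tau}\|_1$.

Let $\mathcal F_i$ record $(x^{(j)},\tau_j)_{j<i}$, with the result of a halt replacing $\tau_j$ in the block where it occurs. Given $\mathcal F_i$ and no halt, $x^{(i)}$ has law $b_i:=b_{x^{(i-1)},\tau_{i-1}}$, with $b_0=\rho$.

We use the $\alpha$-vector representation (Smallwood and Sondik, 1973). Set $V_{n+1}=0$ and
$$\alpha_{i,\sigma}(x)=Q(\text{win in block }i\mid x,\sigma)+\sum_\tau\|F_{x,\tau}\|_1V_{i+1}(b_{x,\tau}),\qquad V_i(b)=\max_\sigma b^\top\alpha_{i,\sigma},$$
where $\tau$ ranges over block histories consistent with $\sigma$. Let $\pi_Q$ play a maximizing plan for $b_i$, or a fixed default plan if $b_i$ is undefined.

By backward induction, $\pi_Q$ is optimal among block policies and $\mathrm{val}(Q)=V_0(\rho)$. This is a maximum of finitely many polynomials in $Q$, which proves part 1.

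Blocks $1,\dots,n$ have the same monotone Bellman operator, and $V_n\ge V_{n+1}$. Hence
$$V_i\ge V_{i+1}\qquad(1\le i\le n).\tag{1}$$

### A.2 Covering the beliefs

**Lemma A.1.** The beliefs $b_{x,\tau}$ can be partitioned into at most $M$ cells so that $|b'(x')-b(x')|\le b(x')/4$ for all $x'$ whenever $b$ and $b'$ share a cell.

*Proof.* An entry of $F_{x,\tau}$ is a sum of at most $X^{2D}$ monomials $\prod_eQ(e)^{k_e}$ with $0\le k_e\le2D$. A nonzero entry lies between its largest monomial and $X^{2D}$ times that monomial. So $\lfloor10\log F_{x,\tau}(x')\rfloor$, including the value $-\infty$, takes at most
$$(2D+1)^d(20D\log X+2)+1\le23DX(2D+1)^d$$
values.

Choose one vector $F_{x,\tau}$ for each belief, and group the beliefs by these $X$ values. Vectors in a group agree entrywise up to a factor $\exp(0.1)$. Their normalizations agree up to a factor $\exp(0.2)<5/4$. ∎

### A.3 Stability

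We may assume $216MD\gamma\le1$. Run $\pi_Q$. Put $Z_i=V_i(b_i)$ if there was no halt before block $i$. Otherwise put $Z_i=1$ after a win and $Z_i=0$ after a loss. Then $Z_0=\mathrm{val}(Q)$, $Z_{n+1}$ indicates a win, and $(Z_i)$ is a martingale under $Q$.

Write $\mathbb E_i$ and $\mathbb E_i'$ for expectation given $\mathcal F_i$ under $Q$ and $Q'$. The two models have the same support, and $Z_i$ is always computed from $Q$. Let
$$\Delta_i=\mathbb E_i|Z_{i+1}-Z_i|,\qquad\kappa=24D\gamma\le\frac1{9M}.$$

*Changing the model for one block.* A block has fewer than $4D$ draws. So the two conditional laws of $x^{(i)}$ agree up to a factor $\exp(8D\gamma)$, and the two conditional laws of $Z_{i+1}$ agree up to a factor $\exp(12D\gamma)\le1+\kappa$. For any $C$-Lipschitz function $\phi$, centering at $\phi(Z_i)$ gives
$$|\mathbb E'_i\phi(Z_{i+1})-\mathbb E_i\phi(Z_{i+1})|\le C\kappa\Delta_i.\tag{2}$$

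*One reference value per cell.* For each cell $c$ and $1\le i\le n+1$, define
$$g_{i,c}=\min_{b\in c}V_i(b),\qquad\Phi_i(v)=\sum_c|v-g_{i,c}|.$$
The function $\Phi_i$ is convex and $M$-Lipschitz, and it maps $[0,1]$ into $[0,M]$.

Suppose there was no halt before block $i$, where $1\le i\le n$. Let $c$ be the cell of $b_i$ and $\alpha$ the vector of the chosen plan. Then $Z_i=b_i^\top\alpha$ and $\alpha(x)=\mathbb E_i[Z_{i+1}\mid x^{(i)}=x]$. For every $b\in c$,
$$V_i(b)\ge b^\top\alpha=Z_i+\sum_x\big(b(x)-b_i(x)\big)\big(\alpha(x)-Z_i\big)\ge Z_i-\frac14\sum_xb_i(x)|\alpha(x)-Z_i|\ge Z_i-\frac{\Delta_i}4.$$
Thus $0\le Z_i-g_{i,c}\le\Delta_i/4$. By the triangle inequality,
$$\mathbb E_i|Z_{i+1}-g_{i,c}|-|Z_i-g_{i,c}|\ge\Delta_i-2|Z_i-g_{i,c}|\ge\Delta_i/2.$$
Every other cell contributes a nonnegative amount by Jensen's inequality. Applying (2) with $C=M$ gives
$$\mathbb E_i'\Phi_i(Z_{i+1})\ge\Phi_i(Z_i)+\Delta_i/4.\tag{3}$$
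This also holds after a halt, where $\Delta_i=0$.

*Summing over blocks.* By (1), $\Phi_{i+1}\ge\Phi_i-\sum_c(g_{i,c}-g_{i+1,c})$, and these losses total at most $M$. Telescoping (3) gives $\sum_{i=1}^n\mathbb E'\Delta_i\le8M$. Since $\Delta_0\le1$, applying (2) to the identity function yields
$$W_{Q'}(\pi_Q)=\mathbb E'Z_{n+1}\ge Z_0-\kappa\sum_{i=0}^n\mathbb E'\Delta_i\ge\mathrm{val}(Q)-9M\kappa.$$
This proves part 2. ∎

## Appendix B: Full Statement and Proof of Theorem 4.3

**Theorem B.1.** With probability at least $1-\delta$, Algorithm 1 stops after
$$O\left(\frac{dq\iota}{\epsilon^2}+\frac{(d^4+dJ)q^2\iota}\epsilon\right)$$
episodes. On the same event, for every history-dependent policy, the laws of the full trajectory under $P$ and $\check P$ are within total variation distance $\epsilon/2$.

Theorem 4.3 follows because returns lie in $[0,1]$ and $J=O(dX\log(D+1)+q)$.

### B.1 High-probability events

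Generate the draws at each site from an infinite i.i.d. stream. Every $n$-estimate of an outcome with $P(e)>0$ is then defined, whether or not the algorithm reaches it. Let $\mathcal G$ be the event that
$$\big|\log\big(n\text{-estimate}/P(e)\big)\big|\le\sqrt{\iota/n}\tag{4}$$
holds for all checkpoints $n=2^jn_0$ from the start of training, and all checkpoints $n=2^jN_e$ from the start of any counter.

Each return to Phase I enlarges $\mathcal K$, so Phase II is entered at most $d+1$ times. There are therefore at most $d(J+1)+d(d+1)(J'+1)\le3d^2(J+1)$ estimates. When a counter starts, $N_e$ is already determined and the unused stream is still i.i.d. Lemma D.1 and a union bound give $\Pr(\mathcal G)\ge1-\delta/4$. We work on $\mathcal G$ below.

### B.2 Transferring the value of a task

Let $\bar P$ be $P$ conditioned on the known outcomes at each nonempty site.

**Lemma B.2.** Let $R$ and $R'$ be models on the known outcomes with $R'(e)\propto R(e)\exp(\theta_e)$ at each site. If a task $\mathsf t$ satisfies $2q^2\theta_e^2\le s_e$ for all $e$, then every policy has $W_{R'^{\mathsf t}}(\pi)\le4(W_{R^{\mathsf t}}(\pi)+\eta)$.

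*Proof.* Let $\mathcal L$ be the running likelihood ratio of the outcomes drawn, including the one that causes a halt. Put $u_e=q\theta_e\in[-1,1]$. Since $\exp(u)(1-u^2)\le1+u$ on this interval, one draw satisfies
$$\mathbb E_R[\exp(u_e)(1-s_e/2)]\le1+\mathbb E_Ru_e\le\exp(q\,\mathbb E_R\theta_e)\le(\mathbb E_R\exp\theta_e)^q.$$
Hence the process equal to $\mathcal L^q$ before halting and $\mathcal L^q/2$ afterwards is a supermartingale under $R$. So $\mathbb E_R\mathcal L^q\le2$ at the end of the episode.

Put $w=W_{R^{\mathsf t}}(\pi)+\eta$. Hölder's inequality gives
$$W_{R'^{\mathsf t}}(\pi)\le2^{1/q}w^{1-1/q}\le2^{1/q}\eta^{-1/q}w\le4w.\qquad∎$$

**Lemma B.3.** Let a task have value $\hat w$, let $\hat\pi=\pi_{\hat P^{\mathsf t}}$, and let $i\in\{1,2,3\}$.

1. If $\hat w\ge\epsilon_i$, then $W_{\bar P^{\mathsf t}}(\hat\pi)\ge\epsilon_i/8$.
2. If $\hat w\le\epsilon_i$, then $W_{\bar P^{\mathsf t}}(\pi)\le5\epsilon_i$ for every history-dependent $\pi$.

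*Proof.* By (4), $\hat P(e)\propto\bar P(e)\exp(\theta_e)$ with $\theta_e^2\le\iota/n(e)$. Define $R$ by the same formula, with $\theta_e$ replaced by zero on saturated outcomes. Lemma B.2 applies between $R$ and $\bar P$ in both directions, because $s_e\ge\lambda_e$.

On saturated outcomes, $2|\theta_e|\le2^{-J/2}$. So $R^{\mathsf t}$ and $\hat P^{\mathsf t}$ are $2^{-J/2}$-close, and the error in Proposition 4.2 is at most $\eta$. Therefore
$$\hat w-\eta\le W_{R^{\mathsf t}}(\hat\pi)\le4W_{\bar P^{\mathsf t}}(\hat\pi)+4\eta.$$
In the other direction, $W_{R^{\mathsf t}}(\pi)\le\mathrm{val}(R^{\mathsf t})\le W_{\hat P^{\mathsf t}}(\pi_{R^{\mathsf t}})+\eta\le\hat w+\eta$. Hence $W_{\bar P^{\mathsf t}}(\pi)\le4\hat w+8\eta$. Both claims follow from $\eta\le\epsilon_i/10$. ∎

**Lemma B.4.** Once Phase II is completed, every $e\in\mathcal K$ satisfies
$$(1-\nu_e)P(e)\ge(1-\lambda_e-\mu_e)\bar P(e),\qquad\nu_eP(e)\ge\tfrac12\nu_e\bar P(e).$$

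*Proof.* For rare $e$, both right sides vanish. Let $e$ be frequent, and let $t\ge N_e$ be the number of draws at its site by the end of Phase II.

An outcome $u\notin\mathcal K$ of that site has occurred fewer than $n_0$ times. If $P(u)>0$, then (4) gives $t\le2n_0/P(u)$, so $P(u)\le\mu_e/(2d)$. Summing over $u$ gives $P(e)\ge(1-\mu_e/2)\bar P(e)$. The claims follow since $\nu_e\le\iota/N_e\le\mu_e/2$. ∎

### B.3 Counting episodes

Let $c_e$ be the number of occurrences of $e$ in an episode. For the analysis, mark each occurrence of a known outcome $e$ independently with probability $w_e$.

In Phases I and II, put
$$U=\min\Big\{1,\ \sum_{e\in\mathcal K}w_ec_e+\sum_{e\notin\mathcal K}c_e\Big\}.$$
Couple the real episode with one under $\bar P$, so that they agree until the first unknown outcome. If the latter wins, the real episode contains a mark or an unknown outcome. Given the real trajectory, this has probability at most $U$. By Lemma B.3, the conditional mean of $U$ in phase $i$ is at least $\epsilon_i/8$.

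In Phase III, put $U=\min\{1,\sum_e\nu_ec_e\}$. Apply Lemma B.4 factor by factor to each path that ends at its first mark. This shows that a mark occurs with probability at least $W_{\bar P^{\mathsf t}}(\hat\pi)/2$. So the conditional mean of $U$ is at least $\epsilon_3/16$.

We next bound the sum of $U$ in each phase. While a count lies between two checkpoints, all episodes except the last contribute fewer occurrences in total than the gap between them. The last contributes at most $1$ to the sum.

- In Phase I, each outcome has $J+1$ such intervals, including $[0,n_0)$. Each contributes at most $n_0+1$, so $\sum U\le d(J+1)(n_0+1)$.
- In Phase II, each of at most $d(d+1)$ counters contributes at most $4dn_0+1$. Unknown outcomes add at most $d(n_0+1)$, so $\sum U=O(d^3n_0)$.
- In Phase III, $\sum U\le dJ'(\iota+1)$.

Apply Lemma D.2 to each phase with failure probability $\delta/4$. Phase $i$ then uses at most $32\big(\sum U+\log(4/\delta)\big)/\epsilon_i$ episodes in total. This gives the episode bound of Theorem B.1.

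### B.4 Accuracy of the final model

Fix a history-dependent policy. Run it under $\bar P$ with halting probabilities $s=\lambda+\mu$, halting also at empty sites. Let $\mathbb P$ be the law of the resulting record, including the halting draw. Let $\mathrm{occ}(e)$ be the expected number of draws of $e$.

Lowering $s$ can only increase $\mathrm{occ}(e)$ and the chance of reaching an empty site. So part 2 of Lemma B.3, applied to the final tasks, gives
$$\mathbb P(\text{empty site})+\sum_e\lambda_e\mathrm{occ}(e)\le5\epsilon_1,\qquad\mu_f\mathrm{occ}(f)\le5\epsilon_2\ \ (f\in\mathcal K),\qquad\sum_e\nu_e\mathrm{occ}(e)\le5\epsilon_3.$$
In particular, $\mathbb P(\text{halt})\le5\epsilon_1+5d\epsilon_2=\epsilon/10$.

Let $R$ agree with $\bar P$ on rare outcomes and divide the remaining mass of each site according to $\check P$. Let $\mathbb P'$ be the corresponding stopped law.

The final estimate of a frequent outcome has log error $\theta_e$ with $\theta_e^2\le\iota/N(e)\le\nu_e+\eta\mu_e$. For $|\theta|\le1$ we have $\log\mathbb E\exp\theta-\mathbb E\theta\le\mathbb E\theta^2$. The chain rule thus gives
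$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\sum_{e\text{ frequent}}\mathrm{occ}(e)\theta_e^2\le5\epsilon_3+\eta\le0.06\,\epsilon^2.$$
By Pinsker's inequality, $\mathrm{TV}(\mathbb P,\mathbb P')\le0.18\,\epsilon$.

Finally, $P(e)\ge(1-s_e)\bar P(e)$ by Lemma B.4, and $\check P(e)\ge(1-s_e)R(e)$ by construction. So on complete trajectories, the true law dominates the non-halting part of $\mathbb P$, and the learned law dominates that of $\mathbb P'$. Their common mass is at least $1-0.1\epsilon-0.18\epsilon$. This proves Theorem B.1. ∎

## Appendix C: Proof of Theorem 5.1

The auxiliary notation here is independent of Appendices A and B. Let $L$ be the largest integer with $L^{25L}\le m$. Then $L=\Theta(\log m/\log\log m)$, and we may assume $L$ is large. Set
$$\beta=L^{-8},\qquad G=\beta^{-3L},\qquad D_0=L^6G\le D,\qquad\xi=24^{-D_0},\qquad u=L\xi^L.$$

### C.1 Construction of the instance class

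The observations are $-1,0,+1$. The actions are `start`, `dim`, `slow`, `read`, `guess`$(+1)$ and `guess`$(-1)$. There are 29 states:

- *idle*, and the absorbing states *goal* and *dead*;
- 18 *live* states $(s,c,o)$, with a sign $s=\pm1$, and a channel $c$ and display $o$ in $\{\text{signal},\text{noise},\text{blank}\}$;
- 8 *audit* states, given by two flags $(f,g)\in\{0,1,2\}^2\setminus\{(2,2)\}$.

The initial state is idle with probability $2\epsilon$ and dead otherwise. The reward is $1/H$ at the goal and zero elsewhere.

**Starting.** The action `start` sends a live state to dead. From an idle or audit state, it leads with probability $u$ to $(s,\text{signal},\text{blank})$ with uniform $s$. Otherwise it leads to an audit state that is uniform on $\{0,1,2\}\times\{0,1\}$. Other actions leave idle unchanged.

**Live states.** Any action other than `start` first causes a *timeout*, leading to dead, with probability $1/(L^5G)$. Otherwise it acts as follows.

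- `dim`: the channel becomes blank with probability $1-\beta$. If it is still signal, it then becomes noise with probability $1-\beta$. The display becomes blank.
- `slow`: the channel becomes blank with probability $1-\beta^3$. The display becomes blank.
- `read`: if $c\ne\text{blank}$, move to the goal with probability $\beta^{2L}$. In all other cases move to $(s,\text{signal},c)$.
- `guess`$(s')$: if $s'\ne s$, move to dead. Otherwise move to $(s'',\text{signal},\text{blank})$ with a fresh uniform sign $s''$.

**Audit states.** A *test* sends the state to idle with probability $1-\xi$.

- `dim` makes a test if $f=1$, and `slow` makes a test if $g=1$.
- `read` turns each flag equal to $1$ into $2$. If both flags are then $2$, the state becomes dead. We call this an *audit kill*.
- `guess` leads to idle if some flag equals $1$. It makes a test if $(f,g)=(2,0)$.

If the state is still an audit state after a `read` or `guess`, each flag equal to $0$ then becomes $1$ on an independent fair coin.

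**Emissions.** States that are not live emit a uniform observation. A live state emits $s$ if its display is signal and $0$ if it is blank. If the display is noise, it emits $\pm1$ with mean
$$\theta=\sum_{\ell=1}^{L-1}\frac{\omega_\ell\beta^\ell}{1-\beta^\ell}.$$
The instance is indexed by $\omega\in\{\pm1\}^{L-1}$, which we draw uniformly.

### C.2 What the audit checks

A *round* lasts from one `start` until the next, or until the episode ends. A *run* is a stay among the live states. Runs can only exit to absorbing states, so an episode has at most one.

A *probe* is a maximal, possibly empty, string of `dim` and `slow` actions followed by `read`. It has *type* $(i,j)$ if it contains $i$ actions `dim` and $j$ actions `slow`. Suppose it is made in a run without a timeout, by a policy that cannot see the channel. Then the channel is nonblank at the `read` with probability $\beta^{i+3j}$. If a nonzero reading is displayed, its mean is
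$$(1-\beta^i)\theta+\beta^is.\tag{5}$$

Let the $t$th probe of a round have type $(i_t,j_t)$ and be preceded by $k_t$ guesses in that round. The round is *legal* if, for all $t\le t'$,
$$k_{t'}+j_{t'}\ge L,\qquad i_t+(k_{t'}-k_t)+j_{t'}\ge L,\qquad j_t+i_{t'}\ge L.\tag{6}$$

**Lemma C.1.** Consider an audit along a fixed string of actions. If the string is legal, the probability of a kill is at most $\xi^L$. If its first $D_0$ actions violate (6), the probability of a kill by the time of the violation is at least $\frac164^{-D_0}\xi^{L-1}$.

*Proof.* Condition on the initial flags and the fair coins. For a kill to be possible, $g$ must equal $1$ during exactly one probe. The same holds for $f$, unless it starts at $2$. A kill then occurs exactly when the audit survives every test.

The number of tests is one of the three left sides in (6). It is the first if $f$ starts at $2$ and $g$ selects $t'$. It is the second if $f$ selects $t$ and $g$ selects $t'$. It is the third if $g$ selects $t$ and $f$ selects $t'$. This proves the upper bound.

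Any particular selection among the first $D_0$ actions is obtained by fixing the initial flags and at most $2D_0$ fair coins. This proves the lower bound. ∎

### C.3 A good policy for known $\theta$

**Lemma C.2.** Every instance has $v(\pi^\star)\ge1.8\,\epsilon$.

*Proof.* Let $n=L^2G$, and repeat the following round. After `start`, for each $\ell=0,\dots,L$, make $n$ probes of type $(\ell,L-\ell)$. Each has nonblank probability $p_\ell=\beta^{3L-2\ell}$. After each stage $\ell<L$, guess the sign of
$$(\text{sum of the }n\text{ readings})-np_\ell(1-\beta^\ell)\theta.$$
This round is legal and has length at most $2L^4G$.

Suppose the round is live. A timeout has probability at most $2/L$. Early entry to the goal can only help, so ignore it. By (5), the statistic above has mean $np_\ell\beta^\ell s$ and variance at most $np_\ell$. By Chebyshev's inequality, each guess fails with probability at most $1/(np_\ell\beta^{2\ell})=L^{-2}$. In the last stage each probe reaches the goal with probability $1/G$, so all of them fail with probability at most $\exp(-L^2)$. A run therefore reaches the goal with probability $1-O(1/L)$.

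Each round begun from an idle or audit state goes live with probability $L\xi^L$. It ends in an audit kill with probability at most $\xi^L$, since the signs of guesses do not affect the audit. So, starting from idle, one of the first $\xi^{-L}$ rounds goes live with probability at least $1-1/L-\exp(-L)$.

These rounds take at most $2L^4G\,24^{LD_0}\le H/L$ steps, because $\log H\ge L^{25L}$. The value is thus $2\epsilon(1-O(1/L))$. ∎

### C.4 The learner must obey the rules

Consider $K$ training episodes, followed by a test episode of the output policy started from idle. Fix the learner's internal randomness, including that of its output policy. The expected number of episodes that start from idle is $\bar K=2\epsilon K+1$. Assume $K\le L/(400\epsilon)$, so that $\bar K\le L/100$.

Modify the experiment in two ways. A `read` that violates (6) in a live state leads to dead. Also, the $D_0$th action of a run leads to dead whenever it would have led to a live state.

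**Lemma C.3.** The original and modified experiments can be coupled to agree except with probability $2\bar K\exp(-L)$.

*Proof.* Condition on the full history through a `start` from an idle or audit state. Since $D\ge D_0$, the next $D_0$ actions are functions of the subsequent observations alone. Call the round *risky* if some sequence of observations makes these actions violate (6) within the round.

An audit emits any given sequence of at most $D_0$ observations with probability at least $3^{-D_0}$, independently of its coins and tests. By Lemma C.1, a risky round ends in an audit kill with probability at least
$$(1-u)\,3^{-D_0}\cdot\tfrac164^{-D_0}\xi^{L-1}\ge12^{-D_0-1}\xi^{L-1}.$$
An episode has at most one kill. So its expected number of risky rounds is at most $12^{D_0+1}\xi^{1-L}$.

Each risky round goes live with probability $u$. Hence the probability that any of them does is at most $12L\,2^{-D_0}\le\exp(-L)$. A run also survives $D_0$ chances of a timeout with probability at most $\exp(-L)$. Sum over the episodes that start from idle. ∎

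From now on we use the modified experiment. During a run, the learner never sees that run's latent states.

### C.5 Each run gains only a few levels

The *level* of a run that has made $k$ guesses is
$$\Lambda=\min\big\{k,\ \min_t(i_t+k-k_t)\big\},$$
where $t$ ranges over its completed probes. It starts at $0$. A correct guess adds $1$, and a probe of type $(i,j)$ replaces $\Lambda$ by $\min\{\Lambda,i\}$.

By (6), a legal probe has $j\ge L-\Lambda$ and $i+j\ge L$. At a level $\Lambda\le\ell$ we therefore have
$$i+3j\ge3L-2\ell,\quad\text{with equality only if }\Lambda=\ell\text{ and }(i,j)=(\ell,L-\ell).\tag{7}$$

Let $R_\ell$ be the event that some run reaches level $\ell$. Let $E_\ell\subseteq R_\ell$ be the event that the first such run ends without reaching level $\ell+1$.

**Lemma C.4.** For $1\le\ell<L$, $\Pr(R_\ell)\le4\Pr(E_\ell)+5L^{-1/2}$.

*Proof.* Condition on all digits except $\omega_\ell$, and let $\theta'$ be $\theta$ with its $\ell$th term removed. Let $\zeta$ be the first time a run reaches level $\ell$. Stop the experiment when that run ends or reaches level $\ell+1$. Call probes of type $(\ell,L-\ell)$ *critical*. By (7), no run makes a legal critical probe before $\zeta$.

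The *transcript* contains $\omega_\ell$ and everything that happens up to $\zeta$, including latent states. After $\zeta$ it contains the actions, observations and signs, and whether the run continues. It omits the channels and displays, which the learner cannot see.

*A reference law.* Define a law $\mathbb Q$ on transcripts by changing only the means of nonzero readings:

- Before $\zeta$, noise displays have mean $\theta'$.
- After $\zeta$, probes with $i<\ell$ have mean $(1-\beta^i)\theta'+\beta^is$.
- After $\zeta$, noncritical probes with $i\ge\ell$ have mean $(1-\beta^i)\theta'$.

Critical probes keep their true mean. By (5), this equals
$$(1-\beta^\ell)\theta'+\beta^\ell(\omega_\ell+s).\tag{8}$$

Each mean that changes moves by at most $3\beta^\ell$ and lies in $[-1/2,1/2]$. The KL divergence between $\pm1$ variables with means $a$ and $a'$ is at most $(a-a')^2/(1-a'^2)$. So each altered reading contributes at most $12\beta^{2\ell}$.

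The expected number of probes in runs is at most $\bar KD_0$. By (7), a legal noncritical probe gives a nonzero reading with probability at most $\beta^{3L-2\ell+1}$. The chain rule gives
$$\mathrm{KL}(\Pr\|\mathbb Q)\le12\bar KD_0\beta^{3L+1}=12\bar K/L^2\le1/L.$$
The two laws are therefore within total variation distance $L^{-1/2}$.

*The chance of advancing under $\mathbb Q$.* After $\zeta$, say the learner *commits* the first time it plays, at level $\ell$, either a guess or the `read` of a critical probe. Reaching level $\ell+1$ requires committing.

At that moment, every completed probe since the last guess had $i\ge\ell$, since otherwise the level would be below $\ell$. No critical reading has been made. So the likelihood of the transcript so far involves neither $\omega_\ell$ nor the current sign $s$. Given the rest of the transcript, $(\omega_\ell,s)$ is uniform.

If the learner commits by guessing, it is correct with probability $1/2$. If it commits by a critical probe, the third rule in (6) forces $i\ge\ell$ in all later probes of the run. By (8), everything up to the next guess then depends on $(\omega_\ell,s)$ only through $\omega_\ell+s$. The pairs $(+1,-1)$ and $(-1,+1)$ give the same law of that guess but require opposite answers. So a correct guess has probability at most $3/4$.

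Thus $\mathbb Q(E_\ell)\ge\mathbb Q(R_\ell)/4$. The total variation bound completes the proof. ∎

### C.6 Final steps

On $E_\ell$, some run ends with highest level exactly $\ell$. Distinct values of $\ell$ involve distinct runs, so $\sum_\ell\Pr(E_\ell)\le\bar K$. Since $R_L\subseteq R_\ell$, averaging Lemma C.4 over $\ell$ gives
$$\Pr(R_L)\le\frac{4\bar K}{L-1}+5L^{-1/2}\le0.04+o(1).$$

At levels below $L$, (7) shows that a probe reaches the goal with probability at most $\beta^{L+2}\beta^{2L}$. The test episode therefore reaches the goal from such a level with probability at most $D_0\beta^{3L+2}=L^{-10}$.

Adding the error from Lemma C.3, the original test episode reaches the goal with probability at most $0.05$ for large $L$. Averaging over $\omega$ and the learner's randomness, $\mathbb E\,v(\hat\pi)\le0.1\,\epsilon$.

By Lemma C.2, an $\epsilon$-optimal policy has value at least $0.8\,\epsilon$. By Markov's inequality, this happens with probability at most $1/8$ on average over $\omega$, and hence for some $\omega$. This holds whenever $K\le L/(400\epsilon)$, which proves Theorem 5.1. ∎

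## Appendix D: Auxiliary Lemmas

**Lemma D.1** (see Janson, 2018). Let $t$ be a sum of $n$ independent geometric variables on $\{1,2,\dots\}$, each with mean $1/p$. For $0<a\le1$,
$$\Pr\big(|\log(n/(tp))|>a\big)\le2\exp(-na^2/3).$$

*Proof.* For $s<1$, one summand $g$ satisfies $\mathbb E\exp(spg)=p/(\exp(-sp)-1+p)\le1/(1-s)$. Apply the Chernoff bound with $s=1-1/z$. It bounds $\Pr(tp\ge zn)$ for $z>1$, and $\Pr(tp\le zn)$ for $z<1$, by $\exp(-n(z-1-\log z))$. Take $z=\exp(\pm a)$, for which $z-1-\log z\ge a^2/3$. ∎

**Lemma D.2.** Let $U_k\in[0,1]$ be adapted, with conditional means $\bar U_k$ given the past. With probability at least $1-\delta$, for all $k$,
$$\sum_{j\le k}\bar U_j\le2\sum_{j\le k}U_j+2\log(1/\delta).$$

*Proof.* Since $\exp(-U)\le1-U/2$ on $[0,1]$, the process $\exp\big(\sum_{j\le k}(\bar U_j/2-U_j)\big)$ is a nonnegative supermartingale. Apply Ville's inequality. ∎
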